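# Optimizing every rate of the burst model: a dichotomy at the geometric and arithmetic means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg's burst model explains the delays between events with $k+1$ exponential distributions whose rates form a geometric progression. Tatti gave approximation schemes for the two parameters of this progression. We study the problem of learning all $k+1$ rates.

We require each interior rate to lie between the $p$-th and $q$-th power means of its two neighbours, where $p<q$. Unrestricted rates are a special case. We allow any nonzero penalty that depends only on the change of level, and we classify all the resulting problems.

If the penalty is linear, as Kleinberg's is, and $0\le p<q\le1$, we obtain a $(1+\epsilon)$ guarantee in Tatti's sense. The running time is quasi-linear in the sequence length $n$, and polynomial in $k$, $1/\epsilon$ and the logarithm of the spread of the delays. In every other case there is no fully polynomial scheme unless P = NP, and no scheme with running time $f(k)(n/\epsilon)^{o(k)}$ under the exponential time hypothesis. For linear penalties the lower bounds hold for every fixed penalty weight $\gamma>0$. For other penalties, $\gamma$ is part of the input.

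## 1 Introduction

A burst is a period in which events arrive unusually fast. Kleinberg [1] finds bursts by giving each delay a level $j\in\{0,\dots,k\}$, modelling level $j$ with the rate $\beta\alpha^j$, and charging for each step upwards. Tatti [2] showed that badly chosen rates can hide bursts, and optimized $\alpha$ and $\beta$ with a guarantee.

This fits only two of the $k+1$ degrees of freedom, and the restriction can worsen the score by an unbounded factor (Example 3.1). The method of [2] is a grid search, which takes time exponential in $k$ when all rates are free. Without the penalty the problem would be one-dimensional clustering, which is easy [3]. We determine when the exponential search can be avoided in the presence of a penalty.

The boundary is sharp. With Kleinberg's penalty, all rates can be optimized efficiently if each rate lies between the *geometric* and the *arithmetic* mean of its neighbours. This family has $k+1$ degrees of freedom and contains every geometric progression. If either mean is replaced by a more permissive power mean, however slightly, the problem becomes hard. If the penalty is not linear, the problem is hard for every pair of distinct means. Table 1 gives a summary.

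| Penalty | Rates | Result |
|---|---|---|
| Kleinberg's | $\beta\alpha^j$, given | exact, $O(nk)$ [1, 2] |
| Kleinberg's | $\beta\alpha^j$, optimized | $1+\epsilon$, $O(\epsilon^{-2}nk^3\log^2(\Omega/\omega))$ [2] |
| linear | $0\le p<q\le1$ | $1+\epsilon$, $O(\epsilon^{-4}(n+k)k^4R^2)$ |
| linear | $p<q$, with $p<0$ or $q>1$ | hard for every fixed $\gamma>0$ |
| not linear | any $p<q$ | hard, with $\gamma$ in the input |

*Table 1. The last three rows are our results. Here $\Omega$ and $\omega$ are the largest and smallest delay, $R=\log(nk\Omega/(\epsilon\omega))$, and "hard" refers to Theorem 3.1(ii).*

Section 2 fixes the notation and Section 3 states the problem and the main theorem. Section 4 gives the algorithm and Section 5 the lower bound. Related work and concluding remarks are in Sections 6 and 7. The propositions are proved in the Appendix.

## 2 Preliminaries

Let $S=s_1,\dots,s_n$ be positive delays. A *ladder* is a sequence of rates $\Lambda=(\lambda_0,\dots,\lambda_k)$ with $0<\lambda_0\le\dots\le\lambda_k$. We write $\theta_j=\log\lambda_j$ and call $\Delta_j=\theta_j-\theta_{j-1}$ a *gap*. A *level sequence* $L=\ell_1,\dots,\ell_n$ takes values in $\{0,\dots,k\}$, and we set $\ell_0=0$.

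A *penalty* is a function $\tau:\mathbb Z\to\mathbb Q_{\ge0}$ with $\tau(0)=0$ that is not identically zero. It is *linear* if $\tau(d)=d\tau(1)$ and $\tau(-d)=d\tau(-1)$ for all $d>0$. Kleinberg's penalty $\max(d,0)$ is linear. Given $\gamma>0$, define
$$\mathrm{score}(L,\Lambda)=\sum_{i=1}^n\Big[s_i\lambda_{\ell_i}-\log(s_i\lambda_{\ell_i})+\tau(\ell_i-\ell_{i-1})\,\gamma\log n\Big].$$
This is the penalized negative log-likelihood minus the constant $\sum_i\log s_i$. The guarantees for exponential delays in [2] use the same shift. The score is at least $n$ and does not depend on the unit of time. Let $Q(\Lambda)=\min_L\mathrm{score}(L,\Lambda)$, which the Viterbi algorithm computes.

**Lemma 2.1.** *If every product $s_i\lambda_{\ell_i}$ changes by a factor within $e^{\pm\eta}$, then the score of $L$ changes by a factor within $e^{\pm2\eta}$.*

*Proof.* The logarithmic derivative of $e^u-u$ lies in $[-2,2]$. ∎

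## 3 Problem definition

Let $M_t(x,y)=((x^t+y^t)/2)^{1/t}$ be the power mean, with $M_0=\sqrt{xy}$, $M_{-\infty}=\min$ and $M_\infty=\max$. A *$(p,q)$-ladder* is a ladder that satisfies
$$M_p(\lambda_{j-1},\lambda_{j+1})\le\lambda_j\le M_q(\lambda_{j-1},\lambda_{j+1})\qquad\text{for }0<j<k.$$
The $(0,0)$-ladders are the geometric progressions used in [1, 2]. The $(1,1)$-ladders are the arithmetic progressions, and every ladder is a $(-\infty,\infty)$-ladder. Whenever $p<q$, the family has dimension $k+1$.

**Problem 3.1** (RATES$(\tau,p,q)$). *Given $S$, $k$ and $\gamma$, find a $(p,q)$-ladder $\Lambda$ and a level sequence $L$ minimizing $\mathrm{score}(L,\Lambda)$.*

**Example 3.1.** Let $S$ consist of three equally long runs with delays $1$, $A^{-2}$ and $A^{-3}$, where $A\ge2$. Use $k=2$ and Kleinberg's penalty. The $(0,1)$-ladder $(1,A^2,A^3)$ has score at most $n+2\gamma\log n$. A geometric progression misses one of these three log-rates by at least $\frac15\log A$. Since $e^u-u\ge|u|$, its score is at least $\frac n{15}\log A$.

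**Theorem 3.1.** *Fix a penalty $\tau$ and exponents $-\infty\le p<q\le\infty$.*

*(i) If $\tau$ is linear and $0\le p<q\le1$, then for $0<\epsilon\le1$ we can $(1+\epsilon)$-approximate RATES$(\tau,p,q)$ in $O(\epsilon^{-4}(n+k)k^4R^2)$ time, where $R=\log(nk\Omega/(\epsilon\omega))$.*

*(ii) In every other case, no $(1+\epsilon)$-approximation runs in time polynomial in $n$, $k$ and $1/\epsilon$, unless P = NP. Under the exponential time hypothesis (ETH), none runs in time $f(k)(n/\epsilon)^{o(k)}$ for a computable $f$. Both claims hold for integer delays bounded by a polynomial in $n$. If $\tau$ is linear, they hold for every fixed $\gamma>0$. Otherwise $\gamma$ is part of the input.*

In (i), arithmetic operations, exponentials and logarithms have unit cost, and the hidden constant depends on $p$ and $q$.

For unrestricted ladders, the exponent in (ii) has the right order. The rates may be confined to $[1/\Omega,1/\omega]$. By Lemma 2.1, testing $O(1+\epsilon^{-1}\log(\Omega/\omega))^{k+1}$ ladders then gives a $(1+\epsilon)$-approximation.

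## 4 Approximating ladders between the two means

In this section $\tau$ is linear and $0\le p<q\le1$. We show that the score splits into terms that each involve only two consecutive rates. Define
$$\Phi_0(\theta)=\sum_i(s_ie^\theta-\theta-\log s_i),$$
$$\Phi(\theta,\theta')=\min_{x\in\{0,1\}^n}\sum_i\Big[x_i\big(s_i(e^{\theta'}-e^\theta)-\theta'+\theta\big)+\tau(x_i-x_{i-1})\,\gamma\log n\Big],$$
where $x_0=0$. A two-level Viterbi run computes $\Phi$ in $O(n)$ time.

**Proposition 4.1.** *If $\tau$ is linear, then every $(0,1)$-ladder satisfies*
$$Q(\Lambda)=\Phi_0(\theta_0)+\sum_{j=1}^k\Phi(\theta_{j-1},\theta_j).$$

This is the level-set decomposition known from total variation minimization [4, 5]. It applies because, for every $s>0$, the loss $s\lambda_j-\log\lambda_j$ is convex in $j$ on a $(0,1)$-ladder.

The best ladder on a grid can now be found by dynamic programming. The grid must be fine enough for a ladder to be rounded without violating its constraints. Put
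$$\delta=\frac{(q-p)\epsilon^2}{128k^2},\qquad B=\begin{cases}1+\log(n\Omega/\omega)&\text{if }p=0,\\ p^{-1}\log(1/(p\delta))&\text{if }p>0.\end{cases}$$

**Algorithm 1:** *ApproxRates*$(S,\gamma,k,\epsilon)$

1. Let $\Gamma$ be the set of multiples of $\delta$ in $[-\log\Omega-B-1,\ \log(n/\omega)+1]$.
2. For all $a<b$ in $\Gamma$, compute $\Phi(a,b)$ and set $o[1,a,b]=\Phi_0(a)+\Phi(a,b)$.
3. For $j=2,\dots,k$, set $o[j,a,b]=\Phi(a,b)+\min_z o[j-1,z,a]$. The minimum is over $z<a$ in $\Gamma$ such that $(e^z,e^a,e^b)$ is a $(p,q)$-ladder.
4. Recover the ladder of the smallest entry of $o$, and extend it upwards to a $(p,q)$-ladder with $k+1$ rates.
5. Return the better of this ladder and the constant ladder $n/\sum_i s_i$, with its optimal level sequence.

**Proposition 4.2.** *Let $\tau$ be linear, $0\le p<q\le1$ and $0<\epsilon\le1$. Then ApproxRates has approximation ratio $e^{2\epsilon}$ and runs in $O(\epsilon^{-4}(n+k)k^4R^2)$ time.*

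Running the algorithm with $\epsilon/4$ proves Theorem 3.1(i).

## 5 Hardness of the remaining cases

Assume now that we are in case (ii). We will confine the ladder to a small neighbourhood of a base ladder, and make the score in this neighbourhood encode an instance of CLIQUE.

### 5.1 Switches

Fix a rational $r\in(p,q)\setminus\{0,1\}$. If $\tau$ is linear, choose $r\notin[0,1]$. For a large number $T$, let
$$\lambda(c)=(1+rc/T)^{1/r}.$$
A vector $c=(c_0,\dots,c_k)$ describes the ladder with rates $\lambda(c_j)$. The *base* is $c_j=j$. In the base ladder each interior rate is the $r$-th power mean of its neighbours.

We measure solutions by their *cost* $2T^2(\mathrm{score}-n)$. A delay $s$ at rate $\lambda(c)$ then has loss
$$\mathrm{loss}(s,c)=2T^2\big(s\lambda(c)-1-\log(s\lambda(c))\big)\ge0,$$
and the penalty has weight $\rho=2T^2\gamma\log n$. We say that the delay $1/\lambda(x)$ is at *position* $x$. For such a delay, if $|x|,|c|=O(k)$, Taylor expansion gives
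$$\mathrm{loss}=(c-x)^2+O(k^3/T),\qquad\partial_c\,\mathrm{loss}=2(c-x)+O(k^3/T).\tag{1}$$

A *gadget* is a delay sequence evaluated with level 0 imposed just before and just after it.

**Definition 5.1.** A gadget is a *switch* for $v\in\mathbb R^{k+1}$ if the following hold at the base.

- Exactly two level sequences $L$ and $L'$ are optimal. All others cost at least $1/\mathrm{poly}(T)$ more.
- $\nabla_c\,\mathrm{cost}(L')-\nabla_c\,\mathrm{cost}(L)=\zeta\tilde v$, where $\zeta>0$ and $|\tilde v-v|\le\mathrm{poly}(k)/T$.
- The length, the optimal cost, $\zeta$, $1/\zeta$, the delays and their reciprocals are at most $\mathrm{poly}(T)$.

A switch puts a concave kink in the score, approximately in the direction $v$. The next definition lists the directions that we need.

**Definition 5.2.** A *kit* of order $\nu$ consists of *blocks* $b_1,\dots,b_\nu\in\{0,\pm1\}^{k+1}$ and a set $V\subset[-5,5]^{k+1}$. The supports of the blocks are disjoint intervals of at least two levels, and the following hold.

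- **(K1)** If $a$ and $a+1$ are in the support of $b_i$, then some $v\in V$ is supported on $\{a,a+1\}$, and $v_ab_{i,a}$ and $v_{a+1}b_{i,a+1}$ are positive integers.
- **(K2)** For $i<j$ there are $v^+,v^-\in V$ orthogonal to all blocks except $b_i$ and $b_j$. Their inner products with $b_i$ and $b_j$ are integers in $[-5,5]$, and $\pm\langle v^\pm,b_i\rangle\langle v^\pm,b_j\rangle>0$.

**Proposition 5.1.** *In case (ii), for every $\nu$ there is a kit of order $\nu$ with $k=O(\nu)$ such that, for all $T\ge\mathrm{poly}(k)$, every vector in $V$ has an efficiently constructible switch. If $\tau$ is not linear, the switches use a constant $\rho$ that depends only on $\tau$. If $\tau$ is linear, we may use any $\rho$ for which $\kappa=\rho(\tau(1)+\tau(-1))/(2T^2)$ lies in $[\kappa_0,T]$, where $\kappa_0$ is a constant.*

### 5.2 From switches to cliques

A *target* is a function on $\mathbb R^{k+1}$ of the form
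$$F(y)=\sum_{j=0}^kw_jy_j^2+(\text{an affine function of }y)+\sum_m\mu_m\min(0,\langle v_m,y\rangle-t_m),$$
where $w_j\ge1$, $\mu_m\ge0$ and $v_m\in V$. Its *size* is the number of terms plus the sum of the absolute values of its coefficients.

**Proposition 5.2.** *Assume a graph with $N$ vertices, an integer $h\le N$, and a kit of order $2h$ with $k=O(h)$. In polynomial time we can construct a target $F$ of size $\mathrm{poly}(N)$ with two properties. If the graph has an $h$-clique, then $F$ has a zero. From any $y$ with $F(y)\le1$ we can compute an $h$-clique in polynomial time.*

**Proposition 5.3.** *Let $F$ be a target of size at most $K$ over a kit from Proposition 5.1. We can efficiently construct numbers $T,W\ge K$ and $\epsilon>0$, and a sequence $S$, with the following property. If $F$ has a zero, then every $(1+\epsilon)$-approximate solution for $S$ with penalty weight $\rho$ has rates $\lambda(j+y_j/W)$, where $F(y)\le1$. The same holds for any number of concatenated copies of $S$.*

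*The numbers $T$, $W$, $1/\epsilon$, $|S|$, the delays and their reciprocals are at most $\mathrm{poly}(K)$.*

*Proof of Theorem 3.1(ii).* Given a graph and $h$, apply the three propositions with $N\le K\le\mathrm{poly}(N)$. Decode the approximate solution and check whether the result is a clique. This decides CLIQUE.

The numbers in the instance need not be exact. By Lemma 2.1 it is enough to match the delays and $\rho$ within a relative error that is a small constant multiple of $\epsilon$, and to decrease $\epsilon$ by a constant factor. So we can round the delays and rescale them to polynomially bounded integers. If $\tau$ is not linear, we choose a rational $\gamma$ that matches $\rho$.

If $\tau$ is linear and $\gamma$ is fixed, let $n^*=N^C$ for a constant $C$, and construct $S$ with $\kappa=(\tau(1)+\tau(-1))\gamma\log n^*$. For large $N$ we have $\kappa_0\le\kappa\le N$, so the polynomial bounds on $|S|$ and $1/\epsilon$ do not depend on $C$. Concatenate $\lfloor n^*/|S|\rfloor$ copies of $S$. The length $n$ satisfies $|\log n-\log n^*|=O(|S|/n^*)$, which is small enough when $C$ is large.

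In both cases $k=O(h)$, while $n$ and $1/\epsilon$ are at most $\mathrm{poly}(N)$. CLIQUE is NP-hard, and under ETH it has no $f(h)N^{o(h)}$-time algorithm for any computable $f$ [6]. ∎

## 6 Related work

**Burst models.** The closest work is that of Tatti [2], who treats $p=q=0$ with Kleinberg's penalty [1]. We take from [2] the joint optimization of rates and levels, the shifted score, and the use of a grid of log-rates.

**Viterbi training and recurring levels.** Joint optimization of states and emission parameters is usually done by alternating between the two [7], which does not guarantee a global optimum. Cohen and Smith [8] prove hardness for probabilistic grammars. Gionis and Mannila [9] prove that segmentation with recurring sources is NP-hard for vector-valued data, and give constant-factor approximations. Wickrama Arachchi and Tatti [10] prove NP-hardness when each level carries a matrix of Poisson rates. In Theorem 3.1 each level carries one number, the penalty is arbitrary, and the lower bound concerns the exponent of the running time.

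**Quantization and total variation.** One-dimensional clustering with Bregman divergences is solved by dynamic programming; see Grønlund et al. [3]. Splitting a convex loss with a linear penalty into binary problems goes back at least to Hochbaum [4]; see also Darbon and Sigelle [5]. There the values of the labels are given. Shen and Kang [11] also optimize the label values, using an iterative method.

## 7 Concluding remarks

For exponential delays, we classified the optimization of all rates over every level-change penalty and every interval of power means. Assuming P ≠ NP, a fully polynomial scheme exists exactly when the penalty is linear and the interval lies between the geometric and the arithmetic mean. Kleinberg's ladders are on the boundary of this region.

Our algorithm is a theoretical one, and we have not tried to minimize its dependence on $k$ and $\epsilon$. We leave open whether case (i) has an exact polynomial algorithm, whether nonlinear penalties remain hard for fixed $\gamma$, and where the boundary lies for geometrically distributed delays.

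## References

[1] J. Kleinberg. Bursty and hierarchical structure in streams. *Data Min. Knowl. Discov.* 7, 2003.

[2] N. Tatti. Discovering bursts revisited: guaranteed optimization of the model parameters. arXiv:1902.01727, 2019.

[3] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, M. Song. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.

[4] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48, 2001.

[5] J. Darbon, M. Sigelle. Image restoration with discrete constrained total variation, Part I. *J. Math. Imaging Vis.* 26, 2006.

[6] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.

[7] B.-H. Juang, L. R. Rabiner. The segmental K-means algorithm for estimating parameters of hidden Markov models. *IEEE Trans. Acoust. Speech Signal Process.* 38, 1990.

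[8] S. B. Cohen, N. A. Smith. Viterbi training for PCFGs: hardness results and competitiveness of uniform initialization. *ACL*, 2010.

[9] A. Gionis, H. Mannila. Finding recurrent sources in sequences. *RECOMB*, 2003.

[10] C. Wickrama Arachchi, N. Tatti. Recurrent segmentation meets block models in temporal networks. arXiv:2205.09862, 2022.

[11] J. Shen, S. H. Kang. Quantum TV and applications in image processing. UCLA CAM Report 07-09, 2007.

## A Proof of Proposition 4.1

Let $D_{ij}=s_i(\lambda_j-\lambda_{j-1})-\Delta_j$. In a $(0,1)$-ladder the differences $\lambda_j-\lambda_{j-1}$ are nondecreasing and the gaps are nonincreasing. Hence $D_{ij}$ is nondecreasing in $j$.

Given $L$, let $x^j_i=1$ if $\ell_i\ge j$, and $x_i^j=0$ otherwise. The loss of delay $i$ exceeds its loss at level 0 by $\sum_jx_i^jD_{ij}$. Linearity gives $\tau(\ell_i-\ell_{i-1})=\sum_j\tau(x^j_i-x^j_{i-1})$. So $Q(\Lambda)$ is at least the claimed sum.

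Conversely, let $x^j$ attain $\Phi(\theta_{j-1},\theta_j)$, and put $\ell_i=\sum_jx_i^j$. Monotonicity gives $\sum_{j\le\ell_i}D_{ij}\le\sum_jx_i^jD_{ij}$. A linear penalty is subadditive, so $\tau(\ell_i-\ell_{i-1})\le\sum_j\tau(x^j_i-x^j_{i-1})$. This proves the other inequality. ∎

## B Proof of Proposition 4.2

For $t\in[0,1]$, let
$$\varphi_t(x)=\int_0^x\frac{du}{2e^{tu}-1}.$$
Thus $\varphi_0(x)=x$, and $\varphi_t(x)=t^{-1}\log(2-e^{-tx})$ for $t>0$. The constraints of a $(p,q)$-ladder are
$$\Delta_{j+1}\in I(\Delta_j),\qquad\text{where }I(x)=[\varphi_q(x),\varphi_p(x)].$$
In particular, a ladder can always be extended upwards. Both ends of $I(x)$ are increasing and 1-Lipschitz. For $u\le1$, the derivative of the integrand with respect to $t$ is at most $-u/4$. Therefore
$$|I(x)|\ge(q-p)\min(x,1)^2/8.\tag{2}$$

Take any feasible solution. We turn it into one considered by the algorithm, allowing fewer than $k+1$ rates along the way.

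**Bounding the range.** Delete the levels above the highest one used. Multiply all rates by the best common factor, so that $\sum_is_i\lambda_{\ell_i}=n$. The top rate is now at most $n/\omega$.

While there are at least two levels and $\lambda_1\le1/\Omega$, move all delays from level 0 to level 1, delete level 0, and renumber. This increases neither the loss nor the penalty. We are left with levels $0,\dots,m$, where $\theta_1,\dots,\theta_m\in[-\log\Omega,\log(n/\omega)]$.

If $\theta_m-\theta_0\le\epsilon$, then by Lemma 2.1 a constant ladder is within a factor $e^{2\epsilon}$. Step 5 tests the best constant ladder, so we are done. Otherwise, since the gaps are nonincreasing and the rates are convex in $j$,
$$\Delta_j\ge\Delta_m\ge1-\frac{\lambda_{m-1}}{\lambda_m}\ge\frac{1-\lambda_0/\lambda_m}{m}\ge\frac\epsilon{2k}.\tag{3}$$

If $\theta_0<-\log\Omega-B$, raise it to this value. The score does not increase. The new first gap is at least $B\ge1$, so (3) still holds. If $m\ge2$, then $\Delta_2$ is within $\delta$ of the new interval $I(\Delta_1)$. Indeed, the lower end has only decreased. For the upper end, $\Delta_2\le B$ if $p=0$, and $\varphi_p(\infty)-\varphi_p(B)\le e^{-pB}/p=\delta$ if $p>0$.

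**Rounding.** Round $\theta_0$ and $\Delta_1$ to multiples $\theta_0'$ and $\Delta_1'$ of $\delta$. Given $\Delta_j'$, let $\Delta'_{j+1}$ be the multiple of $\delta$ in $I(\Delta_j')$ nearest to $\Delta_{j+1}$.

We claim that $|\Delta_j'-\Delta_j|\le(j+1)\delta$. If this holds for $j$, then $\Delta_j'\ge\epsilon/(4k)$ by (3), and $|I(\Delta_j')|\ge\delta$ by (2). So the next choice exists. By the Lipschitz property the error grows by at most $\delta$, except in the first step, where it grows from at most $\delta$ to at most $3\delta$. This proves the claim.

Each log-rate therefore moves by at most $(k+1)(k+2)\delta/2\le\epsilon$. The result is a $(p,q)$-ladder on $\Gamma$, and its score is within a factor $e^{2\epsilon}$ by Lemma 2.1. By Proposition 4.1, the algorithm finds a ladder that is at least as good.

**Running time.** We have $|\Gamma|=O(k^2\epsilon^{-2}R)$. Step 2 takes $O(n|\Gamma|^2)$ time. For fixed $a$, the admissible values of $z$ in Step 3 form an interval whose ends move monotonically with $b$. With a sliding-window minimum, Step 3 takes $O(k|\Gamma|^2)$ time. ∎

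## C Proof of Proposition 5.1

We write $e_0,\dots,e_k$ for the unit vectors.

### C.1 Linear penalties

Here $r\notin[0,1]$. We construct a run of equal delays that is indifferent between two given levels and avoids all levels between them.

**Lemma C.1.** *For $1\le a<b\le k$ there is a switch for $e_a-e_b$.*

*Proof.* If $r<0$, let $(u,z,\sigma)=(a,b,1)$. If $r>1$, let $(u,z,\sigma)=(b,a,-1)$. In both cases $\sigma(r-1)=-|r-1|$.

The gadget has three runs: $A$ delays at position $u$, then $m$ delays equal to $s$, then $A$ delays at position $u$. The two intended level sequences keep the outer runs at level $u$, and put the middle run at level $u$ or at level $z$. Within a gadget the total rise equals the total fall, so the penalty is $2T^2\kappa$ times the total rise.

Write $\lambda_j=\lambda(j)$, and let $c(\lambda)=T(\lambda^r-1)/r$ be the inverse of $\lambda(c)$. Define
$$H(\lambda)=ms\lambda-m\log\lambda+\sigma\kappa\,c(\lambda).$$
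If $\sigma(j-u)\ge0$, then putting the middle run at level $j$ costs $2T^2H(\lambda_j)$ plus a constant. Given $m$, choose $s$ so that $H(\lambda_u)=H(\lambda_z)$. Newton's interpolation formula gives
$$H(\lambda_j)-H(\lambda_u)=(\lambda_j-\lambda_u)(\lambda_j-\lambda_z)(mX_j+\sigma\kappa Y_j),\tag{4}$$
where $X_j$ and $Y_j$ are the second divided differences of $-\log\lambda$ and $c(\lambda)$ at $\lambda_u,\lambda_z,\lambda_j$.

We have $\lambda_j=1+j/T+O(k^2/T^2)$. With $Z=u+z+j$, expansion at $\lambda=1$ gives
$$X_j=\frac12\Big(1-\frac{2Z}{3T}+O\Big(\frac{k^2}{T^2}\Big)\Big),\qquad Y_j=\frac{T(r-1)}2\Big(1+\frac{(r-2)Z}{3T}+O\Big(\frac{k^2}{T^2}\Big)\Big).$$
So the last factor of (4) equals $X_j(m-m_j)$, where
$$m_j=\kappa\big[\,|r-1|\,(T+r(u+z+j)/3)+O(k^2/T)\big].$$

Let $m$ be an integer within 1 of $\kappa|r-1|(T+r(u+2z)/3)$, and put $\kappa_0=1+12/|r(r-1)|$. For large $T$ and $j\ne z$, the number $m-m_j$ has the sign of $r(z-j)$ and absolute value at least 1. For $j\notin\{u,z\}$, expression (4) therefore has the sign of $-r(j-u)$, which is the sign of $\sigma(j-u)$. We conclude that
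$$2T^2\big(H(\lambda_j)-H(\lambda_u)\big)\ge\tfrac12\qquad\text{if }\sigma(j-u)>0\text{ and }j\ne z.\tag{5}$$

Solving $H(\lambda_u)=H(\lambda_z)$ gives $s=r/(r-1)+O(k/T)$, which is positive. Consequently, on $[0,k]$,
$$\partial_c\,\mathrm{loss}(s,c)=\frac{2T}{r-1}\big(1+O(k/T)\big).\tag{6}$$
In particular, each step in the direction $\sigma$ lowers the loss of $s$ by at least 1.

It remains to exclude the other level sequences. The two intended ones have the same cost $C_0\le\mathrm{poly}(T)$, which does not depend on $A$. An outer delay at a level other than $u$ has loss at least $1/2$. Take $A>2(C_0+1)$. Then every level sequence of cost at most $C_0+1$ visits $u$ in both outer runs.

For such a sequence, let $j$ be the level furthest in the direction $\sigma$ among $u$ and the levels of the middle run. The total rise is at least $u+|j-u|$. By (6), the loss of the middle run is at least $m\cdot\mathrm{loss}(s,j)$, and it is larger by at least 1 unless the whole run is at level $j$. Together with (5), this shows that every unintended sequence costs at least $C_0+1/2$.

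Finally, by (6), the difference of the two gradients is $\frac{2Tm}{|r-1|}\big(e_a-e_b+O(k/T)\big)$. ∎

Take $k=2\nu$ and $b_i=e_{2i-1}-e_{2i}$. The vector $b_i$ itself satisfies (K1). The vectors $v^+=e_{2i}-e_{2j-1}$ and $v^-=e_{2i}-e_{2j}$ satisfy (K2).

### C.2 Nonlinear penalties

Choose $d\ne0$ such that
$$J=\tau(d+1)-2\tau(d)+\tau(d-1)\ne0,$$
with $J<0$ if $\tau$ is not convex. This is possible because the second difference at 0 is nonnegative. Reversing a gadget replaces $\tau(x)$ by $\tau(-x)$, so we may assume $d\ge1$. Let $G=\max_{|x|\le d+1}\tau(x)$. Set $\rho=4/J$ if $\tau$ is convex, and $\rho=1/(8G)$ otherwise.

It suffices to construct gadgets of length $O(k)$, with a constant margin, for the loss $(c-x)^2$. By (1), passing to the true loss changes all costs and gradients by $\mathrm{poly}(k)/T$. The exact tie is then restored by moving one position, at which $L$ and $L'$ differ, by $\mathrm{poly}(k)/T$.

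**Chains.** Let $d<a\le a'<k-d$, where $d$ divides $a'-a$. Choose $u\in\{a-d,a-d+1\}$ and $u'\in\{a'+d,a'+d+1\}$. Let $z_1,\dots,z_m$ be the sequence
$$1,2,\dots,u,\qquad a+\tfrac12,\ a+d+\tfrac12,\ \dots,\ a'+\tfrac12,\qquad u',u'-1,\dots,1,$$
and put $z_0=z_{m+1}=0$. The middle part is the *chain* from $a$ to $a'$. A level sequence is a *rounding* if $|\ell_i-z_i|\le1/2$ for all $i$.

Assign a slope $\pi_i$ to the step from $i-1$ to $i$ as follows.

- On the initial ramp use $\tau(1)$, and on the final ramp use $-\tau(-1)$.
- Inside the chain use $\bar\pi=(\tau(d+1)-\tau(d-1))/2$.
- On entering or leaving the chain, a rounding can make two consecutive jumps $x$ and $x+1$. Use $\tau(x+1)-\tau(x)$. This equals $\bar\pi\pm J/2$, and the choices of $u$ and $u'$ let us pick both signs freely.

Put the $i$-th delay at position $z_i+\psi_i$, where $\psi_i=\rho(\pi_i-\pi_{i+1})/2$. Summation by parts shows that the cost is a constant plus
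$$\sum_{i=1}^m(\ell_i-z_i)^2+\rho\sum_{i=1}^{m+1}\big[\tau(\ell_i-\ell_{i-1})-\pi_i(\ell_i-\ell_{i-1})\big].\tag{7}$$

Among roundings, only the brackets inside the chain vary. Such a bracket changes by $J/2$ when its two ends are rounded in opposite directions instead of the same direction. So there are exactly two best roundings, with margin $\rho|J|/2$. If $J>0$, they round the whole chain up or the whole chain down. If $J<0$, they alternate.

All other level sequences are worse. If $\tau$ is convex, the slopes are subgradients, so the two best roundings minimize every bracket of (7). A sequence that is not a rounding adds at least 1 to the first sum.

If $\tau$ is not convex, then $|\psi_i|\le\rho G=1/8$. Round all the offending levels. Each of them gains at least $3/4$ in loss and adds at most $2\rho G=1/4$ to the penalty.

The gadget is therefore a switch. Raising a chain delay with offset $\psi$ from level $x$ to level $x+1$ adds
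$$(1+2\psi)e_x+(1-2\psi)e_{x+1}\tag{8}$$
to the gradient. The vector of the switch is the sum of the vectors (8) if $J>0$, and their alternating sum if $J<0$. Interior chain delays have $\psi=0$. The two ends have $\psi=\pm\rho J/4$, with signs of our choice. A chain with one delay can have $\psi=0$ or $\psi=\pm\rho J/2$.

We now choose the kits, with $k=3d(\nu+2)$.

**Convex $\tau$.** Let $b_i=e_{3di}-e_{3di+1}$. A one-delay chain with $\psi=2$ gives $5e_{3di}-3e_{3di+1}$, which proves (K1).

The chain from $3di$ to $3dj$ gives $\sum_x(e_x+e_{x+1})\pm2b_i\pm2b_j$, where $x$ runs over the chain. The sum over $x$ is orthogonal to all other blocks, and its inner products with $b_i$ and $b_j$ are in $\{0,\pm1\}$. The last two terms contribute $\pm4$ with freely chosen signs. This proves (K2).

**Non-convex $\tau$.** Let $b_i$ be the indicator vector of $\{3di+1,\dots,3di+3d\}$. A one-delay chain with $\psi=0$ gives $e_a+e_{a+1}$, which proves (K1).

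For (K2), use the two chains that start at $3di+d$ or $3di+2d$ and end at $3dj+d$. For $x=3dl,\ 3dl+d,\ 3dl+2d,\ 3dl+3d$, the inner products of (8) with $b_l$ are $1,2,2,1$. The offsets do not affect these values, since both ends of the chain lie inside blocks.

A block strictly between $i$ and $j$ thus receives $\pm(1-2+2-1)=0$. Orient the two alternating sums so that they agree on their common delays. Block $j$ receives the same value $\pm(1-2)$ from both. Up to a common sign, block $i$ receives $-2+2-1=-1$ from one chain and $2-1=1$ from the other. This proves (K2). ∎

## D Proof of Proposition 5.2

Number the vertices $1,\dots,N$. We may assume that the graph has an edge.

Variable $\xi_i$ has domain $D_i=\{1,\dots,N\}$ for $i\le h$, and $D_i=5N\cdot\{1,\dots,N\}$ for $h<i\le2h$. Each value names a vertex. For every pair $i\le h<j$ we impose a constraint: the named vertices must be equal if $j=h+i$, and adjacent otherwise. The satisfying assignments are exactly the ordered $h$-cliques. Call $y$ *legal* if $y=\sum_i\xi_ib_i$ with every $\xi_i\in D_i$.

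Any concave piecewise linear function of $\langle v,y\rangle$, with $v\in V$, is a sum of terms allowed in a target.

**Enforcing legality.** For each vector $v$ from (K1), let $\alpha=v_ab_{i,a}$ and $\beta=v_{a+1}b_{i,a+1}$. Consider
$$\min_{\xi\in D_i}\big[\alpha(y_a-\xi b_{i,a})^2+\beta(y_{a+1}-\xi b_{i,a+1})^2\big]=\alpha y_a^2+\beta y_{a+1}^2+\min_{\xi\in D_i}\big[(\alpha+\beta)\xi^2-2\xi\langle v,y\rangle\big].$$
Let $E(y)$ be the sum of these functions, plus $y_a^2$ for every level $a$ outside the blocks. Then $E$ is a target that vanishes at legal points.

Within block $i$, consecutive values of $b_{i,a}y_a$ differ by at most $2\sqrt{E(y)}$, and the first is within $\sqrt{E(y)}$ of $D_i$. So the nearest legal point $\bar y$ satisfies
$$|y-\bar y|^2\le(2k+1)^3E(y).\tag{9}$$

**Enforcing the constraints.** For $i\le h<j$, take $v^\pm$ from (K2). At a legal point, $\langle v^\pm,y\rangle=\alpha_\pm\xi_i+\beta_\pm\xi_j$, where the coefficients are nonzero integers in $[-5,5]$. Because of the scaling of the domains, each of these values determines the pair $(\xi_i,\xi_j)$. Let $A_\pm$ be the set of values taken on the pairs that satisfy the constraint.

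Put $\mu_+=-\alpha_-\beta_-$ and $\mu_-=\alpha_+\beta_+$. Both are positive integers. Choose levels $a$ and $a'$ in blocks $i$ and $j$, and define
$$C_{ij}(y)=\sum_\pm\mu_\pm\Big[\alpha_\pm^2y_a^2+\beta_\pm^2y_{a'}^2+\min_{t\in A_\pm}\big(t^2-2t\langle v^\pm,y\rangle\big)\Big].$$
Since $\mu_+\alpha_+\beta_++\mu_-\alpha_-\beta_-=0$, at a legal point this equals $\sum_\pm\mu_\pm\,\mathrm{dist}(\langle v^\pm,y\rangle,A_\pm)^2$. It is 0 if the constraint holds, and at least 1 otherwise.

Let $C=\sum C_{ij}$. It is the sum of a convex quadratic and a $\mathrm{poly}(N)$-Lipschitz function. Hence $C(y)\ge C(\bar y)-\mathrm{poly}(N)\,|y-\bar y|$.

Set $F=UE+3C$. By (9), a sufficiently large $U=\mathrm{poly}(N)$ gives $F(y)\ge3C(\bar y)-1$ for all $y$. A clique gives a zero of $F$. If $F(y)\le1$, then $C(\bar y)<1$, so $\bar y$ names a clique. We compute $\bar y$ one block at a time. ∎

## E Proof of Proposition 5.3

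We choose $T$, then a large delay $M$, and then $W$. Each is a sufficiently large polynomial in $K$ and the earlier choices.

Let $\tilde F$ be $F$ with each $v_m$ replaced by the vector $\tilde v_m$ of its switch. Both $F$ and $\tilde F$ are at least $|y|^2/2-K_1$, where $K_1=\mathrm{poly}(K)$ does not depend on $T$. Let $Y=2\sqrt{K_1+1}$. Choose $T$ so that $|F-\tilde F|\le1/8$ on the ball $|y|\le Y$.

Below, $P$ denotes a bound that is polynomial in $K$, $T$ and $M$ and independent of $W$. It may change from line to line.

**The sequence.** We concatenate the following gadgets, and put a *separator*, a single delay $M$, after each of them.

- For the $m$-th concave term of $F$, take $W\mu_m/\zeta_m$ copies of its switch, rounded to an integer. In each copy, change one delay at which $L$ and $L'$ differ, so that $\mathrm{cost}(L')-\mathrm{cost}(L)=-\zeta_mt_m/W$ at the base. This difference is affine in the delay, with slope at least 1 in absolute value, so the change is at most $P/W$.
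- For each level $j$, take an *anchor*: $w_jW^2\lambda(j)^{2r}$ delays, rounded to an integer, all at position $j+z_j/W$. The numbers $z_j$ are chosen below and satisfy $|z_j|\le P$.

Let $\hat Q(y)$ be the optimal cost of $S$ for the ladder $c_j=j+y_j/W$.

**Lemma E.1.** *We can choose the $z_j$ so that, for $|y|\le W^{2/3}$,*
$$\hat Q(y)=Q_0+\tilde F(y)+O\big(P(1+|y|^2)W^{-1/3}\big),$$
*where $Q_0$ does not depend on $y$ and $|Q_0|\le PW$.*

*Proof.* For large $W$, both $c_j$ and the position of anchor $j$ are within $1/8$ of $j$.

*The separators are at level 0.* Every gadget has a level sequence whose cost exceeds the sum of the smallest losses of its delays by at most $K_0$, where $K_0=\mathrm{poly}(T)$ is independent of $M$ and $W$. For a switch, use $L$. For anchor $j$, climb to level $j$ in unit steps, stay there, and descend in unit steps.

Suppose that $t\ge1$ separators have a positive level. Move them all to level 0, and use the level sequences above in the at most $2t$ adjacent gadgets. Each of these separators gains at least $M$, and each gadget loses at most $K_0$. With $M>2K_0$, this is an improvement. So all separators are at level 0, and the gadgets are optimized independently.

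*Switches.* The cost of every level sequence is within $PW^{-1/3}$ of its value in the unmodified switch at the base. Hence only $L$ and $L'$ can be optimal. By Taylor expansion, one copy costs a constant plus
$$\frac1W\Big[\langle\nabla\mathrm{cost}(L),y\rangle+\zeta_m\min(0,\langle\tilde v_m,y\rangle-t_m)\Big]+O\Big(\frac{P(1+|y|^2)}{W^2}\Big).$$
Together, the copies give the concave terms of $\tilde F$ and a linear function with coefficients at most $P$, within the stated error.

*Separators.* There are at most $PW$ of them. Within the stated error, they contribute a constant and a linear function of $y_0$ with coefficient at most $P$.

*Anchors.* Suppose that anchor $j$ consists of $n_j$ delays equal to $s$. Write its optimal cost as $n_j\,\mathrm{loss}(s,c_j)+R_j(c)$. We have $R_j\le K_0$, and each delay away from level $j$ adds at least $1/4$ to $R_j$. So $R_j$ is a minimum over level sequences with at most $4K_0$ such delays. It is therefore $P$-Lipschitz in $c$, and equals a constant plus $O(P|y|/W)$.

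Since $(\log\lambda)'(j)=\lambda(j)^{-r}/T$, the main term is
$$n_j\,\mathrm{loss}(s,c_j)=w_j(y_j-z_j)^2\big(1+O(W^{-1/3})\big).$$
Choose the $z_j$ so that the linear terms from all the parts add up to the linear part of $F$. As $w_j\ge1$, we have $|z_j|\le P$. Adding the contributions proves the lemma. ∎

**Feasibility.** Let $y^*$ be a zero of $F$. Then $|y^*|\le Y$. For fixed finite $t$ and $D=\frac12\log(x'/x)$,
$$\log M_t(x,x')=\log\sqrt{xx'}+tD^2/2+O(D^4).$$
The base ladder attains the mean $M_r$, and $p<r<q$. So it satisfies its constraints with a slack of order at least $1/T^2$ on the logarithmic scale. For infinite $p$ or $q$ this follows from the monotonicity of $M_t$ in $t$. For large $W$, the ladder of $y^*$ is therefore a $(p,q)$-ladder. By Lemma E.1, its cost is at most $Q_0+1/4$.

**Approximate solutions.** Since $2T^2\,\mathrm{score}=\mathrm{cost}+2T^2n$, there is an $\epsilon=1/\mathrm{poly}(K)$ such that every $(1+\epsilon)$-approximate solution has cost at most $Q_0+1/2\le PW$. Take such a solution.

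Each anchor contains at least $W^2/2$ equal delays, so some rate has loss at most $P/W$ on them. For anchor $j$, this rate is $\lambda(c)$ with $|c-j|\le P/\sqrt W$. There are $k+1$ anchors and $k+1$ ordered rates. Hence the $j$-th rate is $\lambda(j+y_j/W)$, where $|y|\le P\sqrt W\le W^{2/3}$.

Lemma E.1 now gives
$$\tilde F(y)\le\tfrac12+P(1+|y|^2)W^{-1/3}.$$
Once $PW^{-1/3}\le1/4$, the bound $\tilde F(y)\ge|y|^2/2-K_1$ forces $|y|\le Y$. For large $W$ we then have $\tilde F(y)\le3/4$, and so $F(y)\le1$.

For $t$ concatenated copies of $S$, the number of anchor delays and all the cost bounds are multiplied by $t$. The separators again make the gadgets independent, so the same argument applies with the same $\epsilon$. ∎
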